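# The Price of a Common Support: Stable Reduction of Arbitrary Vector Sets to Single Sparse Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mishali and Eldar showed that a possibly infinite set of jointly sparse vectors can be recovered from one random combination of its measurement vectors. Their argument requires exact sparsity and noiseless data. We determine the cost of this reduction when both requirements are dropped and the matrix is arbitrary. Suppose that a random combination can be approximated by $K$ of the $n$ columns with root mean square error $\epsilon$. We prove that for every $\beta\ge2$, a common set of $O(K+K^2\log n/\log\beta)$ columns approximates the entire set with error $\beta\epsilon$. The bound is independent of the number of vectors, their rank and the conditioning of the matrix, and it is obtained by accumulating the answers of a single-vector solver. We then prove that the quadratic cost is unavoidable, by constructing a matrix and a subspace in which every vector is nearly $K$-sparse although no small support serves the whole subspace. For every fixed $\eta>0$, the bounds agree up to a constant when $\log n\ge K^\eta$, and up to $O(K^\eta)$ already when $n$ is polynomial in $K$. Finally, we show that $2K$ columns suffice for well-conditioned matrices.

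## I. Introduction

Sparse approximation describes a vector by a few columns of a known matrix. In many applications an entire set of vectors has to be described by the same columns. The problem with one vector is known as the single measurement vector (SMV) model. Its extension to a finite set is the multiple measurement vectors (MMV) model [2], [3], [4], and the extension to an arbitrary set is the infinite measurement vectors (IMV) model [1].

Mishali and Eldar [1] connected the three models. They replaced an infinite set by a finite frame, merged the frame into one vector with random coefficients, and proved that the common support survives with probability one. Their ReMBo algorithm repeats the merging until an SMV solver returns a sparse answer. They concluded that recovering an arbitrary jointly sparse set comes down to recovering one sparse vector.

This conclusion rests on the fact that a proper subspace has measure zero. It therefore gives no information when the vectors are noisy or only close to sparse. Van den Berg and Friedlander [5] analyzed the ReMBo iterations by counting sign patterns, again for exact data. Other work studies particular MMV algorithms under assumptions on the matrix, the rank or the distribution of the signals [4], [6], [7], [8]. Here we ask about the reduction itself: if a random combination has a good $K$-term approximation, how many columns does the whole set need?

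Two nearby results suggest that the answer is nearly linear in $K$. A Gaussian combination is a Gaussian vector, and in an orthonormal basis, choosing the support after seeing such a vector saves only constant factors. This comparison appears in the work of Litvak and Tikhomirov [9] on the Mallat–Zeitouni conjecture. For a redundant matrix, covering arguments of the type studied by Mulayoff and Michaeli [10] allow every vector of a space of dimension about $K\log n$ to be nearly $K$-sparse. This forces a loss of $\log n$. To our knowledge, neither a larger loss nor an upper bound independent of the rank was previously known for general matrices.

Our first contribution is a stable reduction for every matrix and every set of finite energy. We change the boosting step so that it keeps the union of the supports returned by the solver. After $O(K\log n)$ iterations, the error of the whole set is at most a constant times the errors of the individual iterations. With $L$ iterations, where $L$ is smaller, the error is amplified by at most $n^{O(K/L)}$.

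Our second contribution is a lower bound for this tradeoff. It shows that the price of a common support is quadratic in $K$. The obstruction is that a smaller support does not exist, so it applies to every algorithm. It holds even when the matrix satisfies the uniqueness condition of [1] by a wide margin.

Our last contribution identifies two conditions under which the quadratic loss disappears. Table I summarizes the results.

**Table I. Size of a common support when a random combination has a $K$-term approximation**

| Assumption | Common support | Error of the set |
|---|---|---|
| Exact sparsity [1] | $K$ | zero |
| Restricted condition number $\kappa$ | $2K$ | $16\kappa\epsilon$ |
| Coefficients of norm at most $\kappa\lVert\mathbf y\rVert$ | $O(\kappa^2K\log n)$ | $\epsilon$ plus a small fraction of the norm |
| None | $O(K^2\log n)$, exponent optimal | $2\epsilon$ |

Section II defines the model and states the main theorem. Section III develops the stable reduction, and Section IV proves the lower bound. Well-conditioned problems are treated in Section V.

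## II. Approximation Model for Arbitrary Sets

### A. Joint and Single-Vector Errors

Let $\mathbf A$ be a real $m\times n$ matrix, $n\ge2$, with columns $\mathbf a_1,\dots,\mathbf a_n$. Its Kruskal rank $\sigma(\mathbf A)$ is the largest $r$ such that any $r$ columns are linearly independent. For $T\subseteq[n]=\{1,\dots,n\}$, let $\mathbf P_T^\perp$ be the projection onto the orthogonal complement of the columns indexed by $T$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\log$ for the logarithm to base two. The letters $c,C$ denote positive absolute constants.

Consider a set $\{\mathbf y(\lambda)\}_{\lambda\in\Lambda}$ in $\mathbb R^m$ with finite energy. No sparsity is assumed. As in [1], choose a matrix $\mathbf V$ with finitely many columns such that
$$\mathbf V\mathbf V^T=\int_\Lambda \mathbf y(\lambda)\mathbf y(\lambda)^T\,d\lambda .$$
For countable $\Lambda$ the integral is a sum. For finite $\Lambda$ we may take the vectors themselves as the columns of $\mathbf V$.

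**Definition 1.** The *joint error* of a support $T$ is
$$J(T)=\Big(\int_\Lambda\|\mathbf P_T^\perp\mathbf y(\lambda)\|^2d\lambda\Big)^{1/2}=\|\mathbf P_T^\perp\mathbf V\|_F ,$$
and $J_s=\min_{|T|\le s}J(T)$. With $\mathbf g$ a standard Gaussian vector, the *single-vector error* is
$$\epsilon_K=\Big(\mathbb E\min_{|S|\le K}\|\mathbf P_S^\perp\mathbf V\mathbf g\|^2\Big)^{1/2}.$$

The two expressions for $J(T)$ agree because both squares equal $\operatorname{tr}(\mathbf P_T^\perp\mathbf V\mathbf V^T)$. Thus the passage from IMV to MMV preserves every joint error, and any loss occurs in the passage to SMV.

### B. Main Result

Since $\mathbb E\|\mathbf P_T^\perp\mathbf V\mathbf g\|^2=J(T)^2$, we always have $\epsilon_K\le J_K$. A stable reduction requires an inequality in the other direction.

**Definition 2.** Let $s^*(n,K,\beta)$ be the least $s$ such that $J_s\le\beta\epsilon_K$ for every matrix with $n$ columns and every set of finite energy.

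**Theorem 1.** *For all $1\le K\le n$ and $\beta\ge2$,*
$$s^*(n,K,\beta)\le C\Big(K+\frac{K^2\log n}{\log\beta}\Big).\tag{1}$$
*If $K\ge32$ and $n=K^\alpha$ with $\alpha\ge2^{20}$, then for all $\beta\ge2$,*
$$s^*(n,K,\beta)\ge c\,K^{-14/\log\alpha}\Big(K+\frac{K^2\log n}{\log\beta}\Big).\tag{2}$$

The exponent $\alpha$ may depend on $K$. Fix $\eta>0$. If $\log n\ge K^\eta$ and $K$ is large, then $K^{14/\log\alpha}\le2^{28/\eta}$, so the theorem determines $s^*$ up to a constant for every $\beta\ge2$. If $\alpha$ is a sufficiently large constant, then $n$ is polynomial in $K$ and the bounds differ by $O(K^\eta)$. In particular, for constant $\beta$, no bound of the form $K^{2-\eta}(\log n)^{O(1)}$ is valid.

## III. Stable Reduction for Arbitrary Matrices

### A. Paradigm

In the exact model, a support that fits one random combination fits the whole set. With errors this is no longer true, since a solver chooses among roughly $n^K$ supports and one of them may fit the drawn combination by accident. Such an accident can hide only a limited number of directions. We use one iteration to isolate these directions and the remaining iterations to cover them.

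Let $\mathcal S$ be any measurable rule, possibly randomized, that maps a vector to a set of at most $K$ indices. It need not be optimal.

**Algorithm 1 (Reduce and accumulate).** The inputs are $\mathbf A$, $\mathbf V$, $\mathcal S$ and $L$.

1. Draw independent standard Gaussian vectors $\mathbf g_0,\dots,\mathbf g_L$.
2. For each $i$, compute $S_i=\mathcal S(\mathbf V\mathbf g_i)$ and the residual $e_i=\|\mathbf P_{S_i}^\perp\mathbf V\mathbf g_i\|$.
3. Return $T=S_0\cup\dots\cup S_L$, and fit every $\mathbf y(\lambda)$ by least squares on $T$.

### B. Method

We use three standard facts [11], [12].

- **(G1)** If $Z$ is a $\tau$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}Z\le\tau^2$ and $\Pr\{Z<\mathbb EZ-\tau u\}\le e^{-u^2/2}$.
- **(G2)** The smallest singular value of a $k\times L$ standard Gaussian matrix, $k\le L$, is at least $\sqrt L-\sqrt k-u$ with probability at least $1-e^{-u^2/2}$.
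- **(G3)** For $0<\theta<1$, $\Pr\{\chi_k^2\le\theta k\}\le(e\theta)^{k/2}$.

**Theorem 2.** *Let $k\ge1$ be an integer, let $0<\delta<1$, and put*
$$h=K\ln(n+1)+\ln\frac3\delta,\qquad \gamma=\frac{\sqrt k+\sqrt{2\ln(3/\delta)}}{\sqrt L},\qquad \bar e^{\,2}=\frac1L\sum_{i=1}^Le_i^2 .$$
*If $\gamma<1$, then with probability at least $1-\delta$ the output of Algorithm 1 satisfies*
$$J(T)\le\frac1{1-\gamma}\Big(\bar e+6\sqrt{h/k}\,\exp(h/k)\,e_0\Big).\tag{3}$$

The proof separates leading and trailing singular directions, as in the analysis of randomized range finders [13]. The additional difficulty is that the supports depend on the drawn vectors in an arbitrary way.

*Proof.* Append zero columns to $\mathbf V$, if necessary, so that it has at least $k$ columns. There are at most $(n+1)^K$ sets of at most $K$ indices. We define three events, each failing with probability at most $\delta/3$.

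*Step 1: the first support leaves few large directions.* For a fixed set $S$, let $\tau(S)$ be the $k$th largest singular value of $\mathbf P_S^\perp\mathbf V$, taken as zero if the rank is below $k$. Then $\|\mathbf P_S^\perp\mathbf V\mathbf g_0\|^2$ is at least $\tau(S)^2$ times a $\chi_k^2$ variable. Apply (G3) with $\theta=\exp(-1-2h/k)$, which gives failure probability at most $\exp(-h)$, and take a union bound over $S$. With probability at least $1-\delta/3$,
$$\tau:=\tau(S_0)\le\frac{\exp(1/2+h/k)}{\sqrt k}\,e_0 .\tag{4}$$

*Step 2: the other supports cannot exploit the small directions.* Condition on $S_0$ and let $\mathbf R=\mathbf P_{S_0}^\perp\mathbf V$. Express $\mathbf g_1,\dots,\mathbf g_L$ in a basis of right singular vectors of $\mathbf R$. They remain independent and standard Gaussian. In this basis write $\mathbf R=[\mathbf R_1\ \mathbf R_2]$, where $\mathbf R_1$ contains the $k-1$ leading directions and $\|\mathbf R_2\|=\tau$. Split $\mathbf g_i=(\mathbf g_i',\mathbf g_i'')$ accordingly, and condition also on all the $\mathbf g_i'$.

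For a fixed tuple $(F_1,\dots,F_L)$ of sets of size at most $K$, define
$$\mathbf P_i=\mathbf P^\perp_{S_0\cup F_i},\qquad Z=\Big(\sum_{i=1}^L\|\mathbf P_i(\mathbf R_1\mathbf g_i'+\mathbf R_2\mathbf g_i'')\|^2\Big)^{1/2}.$$
As a function of the $\mathbf g_i''$, $Z$ is $\tau$-Lipschitz, and
$$\mathbb EZ^2=\sum_{i=1}^L\big(\|\mathbf P_i\mathbf R_1\mathbf g_i'\|^2+\|\mathbf P_i\mathbf R_2\|_F^2\big).$$
The matrix $\mathbf P_{S_0}^\perp-\mathbf P_i$ is an orthogonal projection of rank at most $K$. Therefore
$$\|\mathbf P_i\mathbf R_2\|_F^2\ge\|\mathbf R_2\|_F^2-K\tau^2 .$$

By (G1), except with probability $\exp(-Lh)$,
$$(\mathbb EZ^2)^{1/2}\le \mathbb EZ+\tau\le Z+\tau\big(1+\sqrt{2Lh}\big).$$
A union bound over all tuples has failure probability at most $(\delta/3)^L\le\delta/3$. We may therefore substitute $F_i=S_i$. For this tuple, $\|\mathbf P_i\mathbf R\mathbf g_i\|=\|\mathbf P_i\mathbf V\mathbf g_i\|\le e_i$, so $Z\le\sqrt L\,\bar e$. Using $h\ge K\ge1$, we obtain
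$$\begin{aligned}\Big(\sum_{i=1}^L\|\mathbf P_i\mathbf R_1\mathbf g_i'\|^2+L\|\mathbf R_2\|_F^2\Big)^{1/2}&\le\sqrt L\,\bar e+\tau\big(1+\sqrt{2Lh}+\sqrt{LK}\big)\\&\le\sqrt L\,\big(\bar e+3.5\,\tau\sqrt h\big).\end{aligned}\tag{5}$$

*Step 3: the union covers the large directions.* This step is vacuous when $k=1$. Otherwise, by (G2), the matrix $[\mathbf g_1'\cdots\mathbf g_L']$ has smallest singular value at least $(1-\gamma)\sqrt L$, except with probability $\delta/3$. Since $T\supseteq S_0\cup S_i$,
$$\sum_{i=1}^L\|\mathbf P_i\mathbf R_1\mathbf g_i'\|^2\ge\sum_{i=1}^L\|\mathbf P_T^\perp\mathbf R_1\mathbf g_i'\|^2\ge(1-\gamma)^2L\,\|\mathbf P_T^\perp\mathbf R_1\|_F^2 .$$

Finally, $J(T)^2=\|\mathbf P_T^\perp\mathbf R_1\|_F^2+\|\mathbf P_T^\perp\mathbf R_2\|_F^2$. The left side of (5) is thus at least $(1-\gamma)\sqrt L\,J(T)$. Substituting (4) and using $3.5\exp(1/2)<6$ proves (3). ∎

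For example, take $\delta=3(n+1)^{-K}$, $k=\lceil h\rceil$ and $L=16k$. Then $\gamma\le1/2$, and $O(K\log n)$ calls give $J(T)\le35\max_i e_i$ with probability at least $1-\delta$. If $\mathcal S$ runs in polynomial time, so does the computation of $T$.

*Proof of (1).* Let $\mathcal S$ be an optimal solver, so that $\mathbb Ee_0^2=\mathbb E\bar e^{\,2}=\epsilon_K^2$. Choose
$$\delta=0.05,\qquad k=\lceil100h/\ln\beta\rceil,\qquad L=1600k .$$
Then $\gamma\le0.1$, and
$$6\sqrt{h/k}\,\exp(h/k)\le0.6\sqrt{\ln\beta}\;\beta^{0.01}\le0.3\beta .$$
The expression in parentheses in (3) has expectation at most $(1+0.3\beta)\epsilon_K\le0.8\beta\epsilon_K$. By Markov's inequality it is at most $0.8\beta\epsilon_K/0.9$ with probability at least $0.1>\delta$. Some realization therefore satisfies both this bound and (3). For that realization $J(T)\le\beta\epsilon_K$ and $|T|\le(1600k+1)K$. ∎

Theorem 2 also describes the two ends of the tradeoff. For $k=1$, inequality (5) bounds $J(S_0)$ itself, which gives $J_K\le n^{O(K)}\epsilon_K$. This is a quantitative form of the exact reduction of [1].

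At the other end, let $0<\eta<1$ and take $\delta=\eta/10$, $k=\lceil Ch/\eta^2\rceil$ and $L=\lceil Ck/\eta^2\rceil$. The same argument gives $J_s\le(1+\eta)\epsilon_K$ with $s=O_\eta(K^2\log n)$.

## IV. Limits of the Reduction

### A. Objective

Algorithm 1 pays for $K$ new columns in every iteration. We now construct a matrix for which essentially this price must be paid for every dimension of the signal space.

**Theorem 3.** *Let $K\ge32$, let $n=K^\alpha$ with $\alpha\ge2^{20}$, and put $t=\lceil2\log K/\log\alpha\rceil$. Suppose that $0<\xi\le1/2$ and that the integer $d\ge1$ satisfies*
$$d\log(1/\xi)\le c\,32^{-t}K\log n .\tag{6}$$
*Then there are an $m\times n$ matrix $\mathbf A$ with $m<n$ and $\sigma(\mathbf A)\ge n/2$, and an $m\times d$ matrix $\mathbf V$ with orthonormal columns, such that:*

1. *Every $\mathbf y$ in the column span of $\mathbf V$ is within $\xi\|\mathbf y\|$ of a linear combination of at most $K$ columns of $\mathbf A$.*
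2. *Every $T$ with $|T|\le4^{-t-1}Kd$ has $J(T)\ge\frac12\|\mathbf V\|_F$.*

A sparse representation in our matrix spells out the digits of $\mathbf y$. It also has to spell out several hashed versions of these digits, hashed versions of those, and so on. One vector needs one column in each cell of the resulting tree. We will show that $r$ independent vectors need at least $2^{-t}r$ columns in an average leaf.

### B. Method

The hash functions come from the usual probabilistic construction of graphs with many unique neighbors, as used for expander codes [14].

**Lemma 1.** *Let $\ell\ge1$, $w=16\ell$ and $q\ge2^{17}$. There are maps $\phi_1,\dots,\phi_w:[q]^\ell\to[q]$ with the following property. Every nonempty $\Omega\subseteq[q]^\ell$ with $|\Omega|\le\sqrt q$ contains an element $u$ such that $\phi_i(u)\notin\phi_i(\Omega\setminus\{u\})$ for at least $w/2$ indices $i$.*

*Proof.* Choose all values independently and uniformly. Fix $\Omega$ of size $\rho$, with $2\le\rho\le\sqrt q$, and reveal its $\rho w$ hash values one at a time. Conditionally on the past, each repeats an earlier value of the same map with probability at most $q^{-1/2}$.

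If $\Omega$ violates the claim, then more than $\rho w/2$ pairs $(u,i)$ take part in a collision. A collision class of size $j\ge2$ produces $j-1\ge j/2$ repeats, so there are at least $\rho w/4$ repeats. This has probability at most $2^{\rho w}q^{-\rho w/8}$. There are at most $q^{\ell\rho}$ sets of size $\rho$, so the total failure probability is at most
$$\sum_{\rho\ge2}(2^{16}/q)^{\ell\rho}\le\tfrac12 .$$
Singletons satisfy the claim trivially. ∎

Fix such maps and consider the complete $w$-ary tree of depth $t$. Write $\pi i$ for the $i$th child of a node $\pi$. A node at depth $j$ holds a word of $\ell^{t+1-j}$ letters from $[q]$. The word is divided into $\ell^{t-j}$ blocks of length $\ell$, which we call *cells*.

A word $z$ at the root determines all the other words: the word at $\pi i$ is obtained by applying $\phi_i$ to each block of the word at $\pi$. The total number of cells is
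$$\sum_{j=0}^tw^j\ell^{t-j}\le2w^t .$$

Introduce a real coordinate $x(\pi,p,u)$ for each node $\pi$, each cell $p$ of that node and each possible content $u\in[q]^\ell$. Let $\mathbf x_z$ be the zero-one vector that selects in every cell the content determined by $z$.

Next we impose linear consistency equations, of the kind used in reductions from label cover [15]. Let $\pi$ be an internal node, $p$ one of its cells and $i\in[w]$. Suppose that position $p$ of the word at $\pi i$ is the $f$th position of the cell $p'$. For every letter $a\in[q]$, require
$$\sum_{u:\ \phi_i(u)=a}x(\pi,p,u)=\sum_{u':\ u'_f=a}x(\pi i,p',u').\tag{7}$$
Write these equations as $\mathbf B\mathbf x=\mathbf0$. Every $\mathbf x_z$ satisfies them.

The next lemma shows that independent solutions cannot share a small support, even though their entries may have arbitrary signs. Tracking dimension through leading coordinates is a device from the theory of dimension expanders [16].

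**Lemma 2.** *Let $T$ be a set of at most $\sqrt q$ coordinates, and let $\mathcal N$ be the space of solutions of $\mathbf B\mathbf x=\mathbf 0$ supported on $T$. If the restriction of $\mathcal N$ to the root coordinates has dimension $r$, then $|T|\ge(w/2)^t\,r$.*

*Proof.* Let $\mathcal N_\pi$ be the restriction of $\mathcal N$ to the coordinates of node $\pi$, and let $r_\pi$ be its dimension. We claim that every internal node satisfies
$$\sum_{i=1}^wr_{\pi i}\ge\frac w2\,r_\pi .\tag{8}$$

In each cell of $\pi$, order the contents that occur in $T$ by repeatedly removing the element supplied by Lemma 1. Call a coordinate $(\pi,p,u)\in T$ *good for $i$* if no later content in the same cell has the value $\phi_i(u)$ under $\phi_i$. Every coordinate is good for at least $w/2$ indices.

Concatenate the orders of the cells. By Gaussian elimination, $\mathcal N_\pi$ has a basis whose first nonzero coordinates, or pivots, are distinct.

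Fix $i$, and let $\Phi_i$ be the linear map on $\mathcal N_\pi$ whose $(p,a)$ entry is the left side of (7). Consider a basis vector whose pivot $(\pi,p,u)$ is good for $i$. Entry $(p,\phi_i(u))$ of its image equals its pivot coefficient, because earlier coordinates vanish and later ones do not contribute. For the same reason, this entry is zero for every basis vector with a later pivot. The images of the basis vectors with good pivots are therefore triangular, and hence linearly independent.

By (7), $\Phi_i(\mathcal N_\pi)$ is also a linear image of $\mathcal N_{\pi i}$. Thus $r_{\pi i}$ is at least the number of pivots that are good for $i$. Summing over $i$ proves (8).

Iterating (8), the sum of $r_\pi$ over the leaves is at least $(w/2)^tr$. Each $r_\pi$ is at most the number of elements of $T$ at $\pi$, and the lemma follows. ∎

To encode a vector with few digits we use Kashin's theorem [17], [18]. It states that there is an absolute constant $C_0\ge1$ such that, for every $d$, some $d\times2d$ matrix $\mathbf W$ with $\|\mathbf W\|\le1$ has the following property: every $\mathbf v\in\mathbb R^d$ can be written as $\mathbf v=\mathbf W\mathbf c$ with $\|\mathbf c\|_\infty\le C_0\|\mathbf v\|/\sqrt d$.

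*Proof of Theorem 3.* Choose
$$\ell=\Big\lfloor\tfrac1{16}(K/2)^{1/t}\Big\rfloor,\qquad w=16\ell,\qquad b=\Big\lfloor\frac{\log n}{2\ell}\Big\rfloor,\qquad q=2^b .$$

*Parameters.* If $t=1$, then $\ell\ge1$ because $K\ge32$. If $t\ge2$, then $t\le4\log K/\log\alpha$, so $K^{1/t}\ge\alpha^{1/4}\ge32$ and again $\ell\ge1$. Hence $\ell\ge(K/2)^{1/t}/32$, which gives
$$2w^t\le K,\qquad \ell^t\ge\frac K{2\cdot32^t},\qquad (w/2)^t\ge\frac K{2\cdot4^t}.\tag{9}$$

Also $K^{1/t}\le\sqrt\alpha$, so $\ell\le\sqrt\alpha/16$ and $b\ge\log n/(4\ell)\ge4\sqrt\alpha\log K$. Consequently $q\ge2^{17}$. Taking $c\le1$ in (6), we also have
$$\sqrt q\ge K^{2\sqrt\alpha}\ge K^2\log n\ge Kd .\tag{10}$$

The tree has at most $K$ cells and at most $Kq^\ell\le K\sqrt n\le n$ coordinates. Add unused coordinates to bring their number to $n$.

*The matrix.* Let $\nu=\lceil\log(3C_0/\xi)\rceil=O(\log(1/\xi))$. The root word contains
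$$\ell^{t+1}b\ge \tfrac18\,32^{-t}K\log n$$
bits. By (6), for a small enough $c$, we can designate $2d\nu$ of them as signs $\zeta_{ij}\in\{\pm1\}$, with $i\in[2d]$ and $j\in[\nu]$. Define $\mathbf c(z)\in\mathbb R^{2d}$ by
$$c_i(z)=\sum_{j=1}^\nu\zeta_{ij}2^{-j}.$$
Every point of $[-1,1]^{2d}$ is within $2^{-\nu}$ of some $\mathbf c(z)$ in each coordinate.

Each bit lies in a single root cell, so $\mathbf c(z)$ is a sum of contributions of the root cells. There is therefore a $d\times n$ matrix $\mathbf U$, with zero columns outside the root, such that $\mathbf U\mathbf x_z=\mathbf W\mathbf c(z)$ for all $z$.

Let $\mu>0$ be the smallest nonzero singular value among all column submatrices of $\mathbf B$, and put $M=\|\mathbf U\|/\mu$. Let $\boldsymbol\Gamma$ be a $\lceil n/2\rceil\times n$ Vandermonde matrix with distinct nodes. Scale it so that $C_0\|\boldsymbol\Gamma\mathbf x_z\|\le\xi/2$ for all $z$. Define
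$$\mathbf A=\begin{bmatrix}\mathbf U\\ M\mathbf B\\ \boldsymbol\Gamma\end{bmatrix},\qquad \mathbf V=\begin{bmatrix}\mathbf I_d\\ \mathbf 0\\ \mathbf 0\end{bmatrix}.$$
The last block ensures $\sigma(\mathbf A)\ge n/2$. The matrix $\mathbf B$ has at most $Kwq\le K^2\sqrt n$ rows, so $m<n$.

*Single vectors.* Let $\mathbf y=\mathbf V\mathbf v$ and $\theta=C_0\|\mathbf v\|/\sqrt d$. By Kashin's theorem there is a word $z$ with
$$\|\mathbf v-\theta\mathbf W\mathbf c(z)\|\le\theta\sqrt{2d}\,2^{-\nu}\le\xi\|\mathbf v\|/2 .$$
Moreover, $\mathbf B\mathbf x_z=\mathbf0$ and $\theta\|\boldsymbol\Gamma\mathbf x_z\|\le\xi\|\mathbf v\|/2$. Hence $\|\mathbf y-\theta\mathbf A\mathbf x_z\|\le\xi\|\mathbf y\|$. The vector $\mathbf x_z$ has one nonzero entry per cell, which proves the first claim.

*Common supports.* Let $|T|\le4^{-t-1}Kd$. Let $\mathcal N$ be the space of vectors in $\ker\mathbf B$ supported on $T$, and let $\mathcal F=\mathbf U\mathcal N$. By (10), Lemma 2 applies. Since $\mathbf U$ reads only root coordinates, (9) gives
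$$\dim\mathcal F\le|T|/(w/2)^t\le d/2 .$$

For any $\mathbf x$ supported on $T$, let $\mathbf x_0$ be its orthogonal projection onto $\mathcal N$. Then $\|\mathbf B\mathbf x\|\ge\mu\|\mathbf x-\mathbf x_0\|$. For every $\mathbf v\in\mathbb R^d$ it follows that
$$\operatorname{dist}(\mathbf v,\mathcal F)\le\|\mathbf v-\mathbf U\mathbf x_0\|\le\|\mathbf v-\mathbf U\mathbf x\|+M\|\mathbf B\mathbf x\|\le\sqrt2\,\|\mathbf V\mathbf v-\mathbf A\mathbf x\| .$$
Minimize over $\mathbf x$, square, and sum over the standard basis of $\mathbb R^d$. The result is
$$2J(T)^2\ge d-\dim\mathcal F\ge d/2 .$$
Since $\|\mathbf V\|_F^2=d$, the second claim follows. ∎

The columns of $\mathbf A$ can be normalized without affecting either claim.

*Proof of (2).* Taking $\mathbf A=\mathbf I_n$ and $K$ of its columns as $\mathbf V$ shows that $s^*\ge K$. Now set $\xi=1/(4\beta)$, and let $d\ge0$ be the largest integer satisfying (6).

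If $d\ge1$, Theorem 3 gives $\beta\epsilon_K\le\|\mathbf V\|_F/4$, and so $s^*>4^{-t-1}Kd$. Since $\log(4\beta)\le3\log\beta$,
$$s^*\ge c\,128^{-t}\,\frac{K^2\log n}{\log\beta}.$$
If $d=0$, the same inequality follows from $s^*\ge K$. Combining it with $s^*\ge K$ and $128^t\le128K^{14/\log\alpha}$ proves (2). ∎

### C. Consequences for Boosting

The obstruction persists in the usual noisy MMV model, where a jointly sparse solution is known to exist.

Take $d\le K$ in Theorem 3 and append $d$ zero rows to $\mathbf A$ and $\mathbf V$. Add $d$ new columns to $\mathbf A$, the $j$th being the $j$th column of $\mathbf V$ plus $2\xi$ times the $j$th new coordinate vector. Then
$$\mathbf V=\mathbf A\bar{\mathbf X}+\mathbf N,\qquad\|\mathbf N\|_F=2\xi\|\mathbf V\|_F ,$$
where $\bar{\mathbf X}$ has $d$ nonzero rows.

For any nonzero combination $\mathbf y$, the true support leaves the residual $2\xi\|\mathbf y\|/\sqrt{1+4\xi^2}$, which exceeds $\xi\|\mathbf y\|$. A solver that returns the support of $\mathbf x_z$ therefore always fits better than the true support. Yet more than $4^{-t-1}d$ of its answers must be combined before the joint error falls below $\|\mathbf V\|_F/2$. This holds for every choice of merging coefficients, including adaptive ones.

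In particular, let $t$ be bounded, let $K$ be large and take $d=4^{t+1}$. Then (6) permits $\xi=n^{-\Omega(K)}$. Thus a single answer accepted on the basis of its sparsity and residual, as in ReMBo, can leave half the norm of the set unexplained even when the noise is exponentially small.

## V. Well-Conditioned Problems

The matrix of Theorem 3 relies on cancellation between columns. We now show that the quadratic loss disappears when such cancellation is limited. The first result uses a Gaussian linearity test, whose analysis by Hermite expansion is familiar from [19], together with a comparison for orthonormal bases of the type given in [9].

**Proposition 1.** *If $\|\mathbf x\|\le\|\mathbf A\mathbf x\|\le\kappa\|\mathbf x\|$ for all $3K$-sparse $\mathbf x$, then $J_{2K}\le16\kappa\,\epsilon_K$.*

*Proof.* We may assume $n>2K$. Let $f(\mathbf g)$ be the coefficient vector of a best $K$-term approximation of $\mathbf V\mathbf g$, with ties broken in a fixed order. It is square integrable because $\|f(\mathbf g)\|\le\|\mathbf V\mathbf g\|$. For independent $\mathbf g,\mathbf g'$, the vector
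$$\mathbf z=f\Big(\frac{\mathbf g+\mathbf g'}{\sqrt2}\Big)-\frac{f(\mathbf g)+f(\mathbf g')}{\sqrt2}$$
is $3K$-sparse, and $\mathbf A\mathbf z$ is a combination of three residuals. Hence $\|\mathbf z\|_{L^2}\le(1+\sqrt2)\epsilon_K$.

Let $f_j$ be the Hermite component of $f$ of degree $j$. The Gaussian vectors $(\mathbf g+\mathbf g')/\sqrt2$ and $\mathbf g$ have correlation $2^{-1/2}$, so
$$\|\mathbf z\|_{L^2}^2=(\sqrt2-1)^2\|f_0\|^2+\sum_{j\ge2}\big(2-2^{(3-j)/2}\big)\|f_j\|_{L^2}^2 .$$
Writing $f_1(\mathbf g)=\mathbf X\mathbf g$, we conclude that $\|f-\mathbf X\mathbf g\|_{L^2}\le6\epsilon_K$.

Order the rows of $\mathbf X$ so that their squared norms satisfy $v_1\ge v_2\ge\cdots$, and put $\theta=v_{2K}$. Since $f(\mathbf g)$ is $K$-sparse,
$$\|f(\mathbf g)-\mathbf X\mathbf g\|^2\ge\sum_j\min\{(\mathbf X\mathbf g)_j^2,\theta\}-K\theta .$$
For a standard normal $g$, we have $\mathbb E\min\{g^2,1\}=1-\sqrt{2/(\pi e)}>1/2$. Taking expectations gives
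$$36\epsilon_K^2\ge\frac12\sum_j\min\{v_j,\theta\}-K\theta=\frac12\sum_{j>2K}v_j .$$

Let $\tilde{\mathbf X}$ retain the $2K$ largest rows of $\mathbf X$. Then $f(\mathbf g)-\tilde{\mathbf X}\mathbf g$ is $3K$-sparse, with $L^2$ norm at most $(6+\sqrt{72})\epsilon_K\le15\epsilon_K$. Therefore
$$J_{2K}\le\|\mathbf V\mathbf g-\mathbf A\tilde{\mathbf X}\mathbf g\|_{L^2}\le\epsilon_K+15\kappa\epsilon_K\le16\kappa\epsilon_K .\qquad∎$$

The second result assumes only that the single-vector approximations have moderate coefficients. It adapts the standard analysis of greedy approximation [20].

**Proposition 2.** *Suppose that the columns of $\mathbf A$ have unit norm, and that a coefficient rule $f$ satisfies $\mathbb E\|\mathbf V\mathbf g-\mathbf Af(\mathbf g)\|^2\le\epsilon^2$ and $\mathbb E\|f(\mathbf g)\|_1^2\le D^2$ for some $D>0$. Then for every $s\ge1$,*
$$J_s^2\le\epsilon^2+\frac{16D^2\ln(2n)}s .$$

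*Proof.* Build $T$ one column at a time. Put $\mathbf R=\mathbf P_T^\perp\mathbf V$, $\rho=\|\mathbf R\|_F$ and $\omega=\max_j\|\mathbf R^T\mathbf a_j\|$. If $\omega>0$, then $\mathbb E\exp\big((\mathbf a_j^T\mathbf R\mathbf g)^2/(4\omega^2)\big)\le\sqrt2$ for each $j$. Jensen's inequality gives
$$\mathbb E\|\mathbf A^T\mathbf R\mathbf g\|_\infty^2\le4\omega^2\ln(2n),$$
which also holds when $\omega=0$. By the Cauchy–Schwarz inequality,
$$\rho^2=\mathbb E\langle\mathbf R\mathbf g,\mathbf V\mathbf g\rangle\le\rho\epsilon+2D\omega\sqrt{\ln(2n)} .$$

Let $\Delta=\rho^2-\epsilon^2$ and $H=16D^2\ln(2n)$. If $\Delta>0$, then $\rho(\rho-\epsilon)\ge\Delta/2$, and so $\omega^2\ge\Delta^2/H$. Adding a maximizing column decreases $\rho^2$ by at least $\omega^2$. As long as $\Delta$ stays positive, $1/\Delta$ therefore increases by at least $1/H$ in each step. After $s$ steps, $\Delta\le H/s$. ∎

If $f(\mathbf g)$ is $K$-sparse and $\|f(\mathbf g)\|\le\kappa\|\mathbf V\mathbf g\|$, we may take $D^2=\kappa^2K\|\mathbf V\|_F^2$. Then $O(\eta^{-2}\kappa^2K\log n)$ columns achieve the error $\epsilon+\eta\|\mathbf V\|_F$.

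## VI. Conclusions

The reduction of an arbitrary vector set to single sparse vectors can be made stable without any assumption on the matrix, provided that the boosting step accumulates supports. The cost is $O(1+K\log n/\log\beta)$ calls to an SMV solver for an error amplification of $\beta$. Exact and approximate sparsity nevertheless behave differently. In the exact model a random combination is as sparse as the whole set. In the approximate model every combination may need only $K$ columns while the set needs on the order of $K^2\log n$.

Two quantitative questions remain. When $n$ is a fixed power of $K$, our bounds differ by the factor $K^{14/\log\alpha}$, and we do not know the exact exponent. We have also not determined the optimal dependence on conditioning between the results of Section V and the worst case of Theorem 3. This intermediate range matters for short measurement vectors, since $m$ columns always suffice.

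## References

[1] M. Mishali and Y. C. Eldar, "Reduce and boost: Recovering arbitrary sets of jointly sparse vectors," *IEEE Trans. Signal Process.*, 2008; arXiv:0802.1311.

[2] S. F. Cotter, B. D. Rao, K. Engan, and K. Kreutz-Delgado, "Sparse solutions to linear inverse problems with multiple measurement vectors," *IEEE Trans. Signal Process.*, 2005.

[3] J. Chen and X. Huo, "Theoretical results on sparse representations of multiple-measurement vectors," *IEEE Trans. Signal Process.*, 2006.

[4] J. A. Tropp, A. C. Gilbert, and M. J. Strauss, "Algorithms for simultaneous sparse approximation. Part I: Greedy pursuit," *Signal Process.*, 2006.

[5] E. van den Berg and M. P. Friedlander, "Joint-sparse recovery from multiple measurements," arXiv:0904.2051.

[6] Y. C. Eldar and H. Rauhut, "Average case analysis of multichannel sparse recovery using convex relaxation," arXiv:0904.0494.

[7] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," arXiv:1004.4529.

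[8] K. Lee, Y. Bresler, and M. Junge, "Subspace methods for joint sparse recovery," arXiv:1004.3071.

[9] A. E. Litvak and K. Tikhomirov, "Order statistics of vectors with dependent coordinates, and the Karhunen–Loève basis," *Ann. Appl. Probab.*, 2018.

[10] R. Mulayoff and T. Michaeli, "On the minimal overcompleteness allowing universal sparse representation," arXiv:1804.04897.

[11] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[12] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[13] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Rev.*, 2011.

[14] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Inf. Theory*, 1996.

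[15] S. Arora, L. Babai, J. Stern, and Z. Sweedyk, "The hardness of approximate optima in lattices, codes, and systems of linear equations," *J. Comput. Syst. Sci.*, 1997.

[16] Z. Dvir and A. Shpilka, "Towards dimension expanders over finite fields," *Combinatorica*, 2011.

[17] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR Ser. Mat.*, 1977.

[18] Y. Lyubarskii and R. Vershynin, "Uncertainty principles and vector quantization," *IEEE Trans. Inf. Theory*, 2010.

[19] S. Khot and D. Moshkovitz, "NP-hardness of approximately solving linear equations over reals," *SIAM J. Comput.*, 2013.

[20] A. R. Barron, A. Cohen, W. Dahmen, and R. A. DeVore, "Approximation and learning by greedy algorithms," *Ann. Statist.*, 2008.
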